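# An Efficiency Bound for Reduced-Rank Policy Evaluation with Weak Factors and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Program evaluations often record many noisy outcomes that reflect a few latent factors. Nwankwo, Jordan and Zhou (2024) propose denoising these outcomes by reduced rank regression before evaluating a treatment policy. We determine exactly how much error the low-rank structure can remove when the factors are weak. We assume a linear model with Gaussian noise and fixed, known rank, and we condition on the design. The numbers of outcomes and covariates grow proportionally, and the factor strengths are of the order of the spectral detection threshold. At generic parameter values, we give the local asymptotic minimax mean squared error for a policy value as an explicit one-dimensional integral. It is strictly below the error of least squares, even when every factor lies below the threshold. A control variate estimator built from the given objective and policy comes arbitrarily close to it. If any factor lies below the threshold, no method that fits one coefficient matrix and uses it for all objectives and policies improves on least squares in this minimax sense.

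## 1 Introduction

Social programs are judged on many outcomes, and covariates usually predict each of them poorly. Pooling the outcomes is a natural remedy. Nwankwo, Jordan and Zhou (2024), henceforth NJZ, fit a reduced rank regression (RRR) in each treatment arm and insert the fitted values into direct, inverse propensity weighted and control variate estimators. They report large variance reductions. We ask how large a reduction in mean squared error any method can deliver.

Classical theory answers this question for strong factors. Let $\ell$ and $h$ be the leverages of the objective and the policy on the factor spaces. The efficient variance is then $1-(1-\ell)(1-h)$ times that of ordinary least squares (OLS). With $k$ outcomes and $p$ covariates, this answer needs every factor's squared signal-to-noise ratio to be much larger than $\sqrt{kp}$.

Social data give little reason to expect this. In the Sahel case study of NJZ, $\sqrt{kp}\approx16$ and the reported $R^2$ values are about 0.01 to 0.04. An $R^2$ of 0.01 in an arm of 2,000 households corresponds to a squared signal-to-noise ratio of about 20.

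We therefore study factors whose squared signal-to-noise ratios are $s_j^2\sqrt{kp}$, with $s_j$ fixed. A factor separates from the noise singular values only if $s_j>1$. We make three contributions, all under Gaussian noise, fixed known rank, proportional growth of $k$ and $p$, and a genericity condition (Assumptions 1–3).

First, we prove a local minimax lower bound, with an explicit constant, for every estimator. It tends to the classical value as the factors become strong. As the leverages become small, with no $s_j$ equal to one, it tends to
$$1-\prod_{j=1}^r\min(1,s_j^4)$$
times the OLS variance.

Second, we show that the constant is exact. We approach it by adding to OLS control variates that depend on the objective and the policy.

Third, we show that this dependence is necessary. If some $s_j<1$, the local minimax risk of methods that denoise first and evaluate afterwards equals that of OLS.

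## 2 Problem Setup and Related Work

We observe covariates $X_i\in\mathbb R^p$, treatments $T_i\in\{0,1\}$ and outcomes $Y_i=Y_i(T_i)\in\mathbb R^k$, and we assume ignorability. All statements are conditional on the covariates and treatments.

**Assumption 1 (Reduced-rank outcomes).** $Y_i(t)=C_tX_i+\epsilon_i(t)$, where $C_t$ has known rank $r$. The errors are $N(0,\Sigma_t)$ and independent across units. The matrices $\Sigma_t$ and $\Lambda_t=\sum_{i:T_i=t}X_iX_i^\top$ are invertible.

The error includes the latent noise in the model of NJZ. We treat $\Sigma_t$ as known, so our lower bounds also hold when it is unknown. Theorem 2 covers its estimation.

For outcome weights $\rho\neq0$ and a policy $\pi$, the value is
$$V(\pi)=\sum_t\rho^\top C_tm_t,\qquad m_t=\mathbb E_n[\pi(t\mid X)X].$$
Only the fact that $m_t$ is known and nonzero is used. Population averages may be substituted when the covariate law is known.

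### 2.1 Estimation within one arm

Let $\hat C_t$ be the OLS estimate. The variance of $\rho^\top\hat C_tm_t$ is $\sigma_t^2=(\rho^\top\Sigma_t\rho)(m_t^\top\Lambda_t^{-1}m_t)$. Fix an arm, drop its index, and put
$$G=\Sigma^{-1/2}\hat C\Lambda^{1/2},\qquad M=\Sigma^{-1/2}C\Lambda^{1/2}.$$
Let $a$ and $b$ be the unit vectors along $\Sigma^{1/2}\rho$ and $\Lambda^{-1/2}m$. Then $G$ is sufficient, and
$$G=M+E,\qquad \rho^\top Cm=\sigma\psi,\qquad \psi=a^\top Mb,$$
where $E$ has independent standard normal entries. The OLS estimate $a^\top Gb$ of $\psi$ has risk one. By sufficiency, lower bounds for estimators $\hat\psi(G,a,b)$ also cover weighted and doubly robust estimators.

### 2.2 Weak factors

**Assumption 2 (Proportional growth).** The rank $r$ is fixed, $k,p\to\infty$, and $\sqrt{p/k}\to d\in(0,\infty)$.

Put $\nu=(kp)^{-1/4}$. Write the singular value decomposition and the associated alignments as
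$$\nu M=\sum_{j=1}^rs_ju_jv_j^\top,\qquad \alpha_j=a^\top u_j,\qquad \beta_j=b^\top v_j.$$
The parameter $\theta=(s,\alpha,\beta)$ determines $(M,a,b)$ up to rotations. The leverages are $\ell=\|\alpha\|^2$ and $h=\|\beta\|^2$, and we set $\kappa=(1-\ell)(1-h)$.

**Assumption 3 (Genericity).** $\theta$ lies in the open set
$$\Theta=\{s_1>\dots>s_r>0,\ \ \alpha_j>0\text{ for all }j,\ \ \ell<1,\ \ h<1\}.$$

Once $\alpha_j\ne0$, its sign is a convention. For $\mathcal U\subset\Theta$, let $\operatorname{Risk}(\hat\psi,\mathcal U)$ be the supremum of $\mathbb E(\hat\psi-\psi)^2$ over all triples $(M,a,b)$ with parameter in $\mathcal U$.

### 2.3 Related work

**Efficiency in low-rank models.** The constant $1-\kappa$ comes from the fixed-dimensional theory of RRR (Reinsel and Velu, 1998). High-dimensional inference on entries and linear forms has been developed for signals far above the threshold (Chen et al., 2019; Xia and Yuan, 2021). Koltchinskii, Löffler and Nickl (2020) and Li et al. (2021) study optimal estimation of linear functionals of eigenvectors. Chernozhukov et al. (2023) give minimax results without strong factors, at the level of rates. We know of no earlier exact efficiency bound for $a^\top Mb$ at finite $s_j$ under Assumption 2.

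**Weak signals.** The closest exact results concern many instruments, where only one matrix dimension grows (Bekker, 1994; Chioda and Jansson, 2009). Benaych-Georges and Nadakuditi (2012) find the limits of the leading singular values and vectors of $G$. Bao, Ding and Wang (2021) find the fluctuations of the singular vectors above the threshold. Johnstone and Onatski (2020) study testing below it. Koch et al. (2026) study policy learning across many tasks with weak effects.

**Tools.** Our polynomials are of the non-backtracking type used by Feldheim and Sodin (2010). We combine them by the generalized method of moments (Hansen, 1982). The lower bound joins a van Trees argument (Gill and Levit, 1995) to a Schwinger–Dyson identity, and we evaluate it by spectral factorization, as in Szegő's prediction formula. Theorem 3 concerns the plug-in property of Bickel and Ritov (2003) and uses the standard second-moment calculation for spiked matrices.

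## 3 Methodology

### 3.1 Plug-in estimators

Call an estimator *plug-in* if it equals $a^\top\hat M(G)b$, where $\hat M$ does not depend on $(a,b)$. The reduced-rank direct method of NJZ is an example. With known $\Sigma$, its $\hat M$ is the rank-$r$ truncated singular value decomposition of $G$. Known results show that weak factors bias it heavily.

**Proposition 1 (Bias of the reduced-rank direct method).** Under Assumptions 1–3 with $r=1$ and known $\Sigma$,
$$\nu(\hat\psi^{RR}-\psi)\xrightarrow{p}-\alpha\beta\min(s,s^{-3}).$$
If $\beta\neq0$, its risk is therefore at least of order $\sqrt{kp}$.

### 3.2 Constructing the control variates

Regard $a$ and $b$ as vectors in $\mathbb R^k\oplus\mathbb R^p$. Let $\Pi_+$ and $\Pi_-$ project onto the two summands, and let $J=[a,b]$. For a $k\times p$ matrix $X$ write $X^\sharp=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Set
$$H=\nu G^\sharp,\qquad S=\nu M^\sharp,\qquad W=\nu E^\sharp,\qquad D=\mathbb EW^2=\sqrt{p/k}\,\Pi_++\sqrt{k/p}\,\Pi_-.$$
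Define polynomials $P_i$ by the formal series
$$\sum_{i\ge0}z^iP_i(H)=(I-zH+z^2D)^{-1}.\tag{1}$$
Thus $P_0=I$, $P_1=H$ and $P_{i+1}=HP_i-DP_{i-1}$. The matrix $P_i$ is symmetric and has *parity $i$*: it is block diagonal for even $i$ and block off-diagonal for odd $i$.

Fix $L\ge4r$. Let $\hat\mu$ collect the following statistics for $1\le i\le L$, and let $\mu(\theta)$ collect their targets.

| Order | Statistic | Target |
|---|---|---|
| odd $i$ | $a^\top P_i(H)b$ | $\sum_j\alpha_j\beta_js_j^i$ |
| even $i$ | $a^\top P_i(H)a$ | $\sum_j\alpha_j^2s_j^i$ |
| even $i$ | $b^\top P_i(H)b$ | $\sum_j\beta_j^2s_j^i$ |

The first statistic, $e_1^\top\hat\mu$, is $\nu$ times the OLS estimate. The targets depend on only $3r$ parameters, so they satisfy algebraic relations. These relations supply the control variates.

To choose their weights, let $\mathcal K=\operatorname{range}S+\operatorname{range}J=\mathcal K_+\oplus\mathcal K_-$, where each summand has dimension $r+1$. Identify $\mathcal K_+$ with $\mathbb R^{r+1}$ so that $a$ is the first basis vector and the $u_j$ are the columns of $\binom{\alpha^\top}{(I-\alpha\alpha^\top)^{1/2}}$. Treat $\mathcal K_-$ likewise. Then $S$ is a smooth function of $\theta$ on a fixed space.

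Let $\Delta=d^{1/2}\Pi_++d^{-1/2}\Pi_-$. Let $\mathcal H$ be the Hilbert space of sequences $g=(g_i)_{i\ge1}$ of real symmetric operators on $\mathcal K$, with $g_i$ of parity $i$ and
$$\|g\|^2=\tfrac12\sum_i\operatorname{tr}(g_i\Delta g_i\Delta)<\infty.$$
Identify a weight vector $c$ with symmetric $2\times2$ matrices $c_i$ of parity $i$ through $c^\top\hat\mu=\frac12\sum_i\operatorname{tr}(c_iJ^\top P_i(H)J)$, where $c_i=0$ for $i>L$. Define
$$g^c_i=\sum_{j,l\ge0}S^jJc_{i+j+l}J^\top S^l.\tag{2}$$
We will show that $\|g^c\|^2$ is the asymptotic variance of $c^\top\hat\mu/\nu$. Let $c(\theta)$ minimize it subject to $(c-e_1)^\top\dot\mu(\theta)=0$, where $\dot\mu$ is the Jacobian. Denote the minimum by $\mathcal V_L(\theta)$.

> **Algorithm 1: OLS with polynomial control variates**
>
> 1. Input $G,a,b,r$, an order $L\ge4r$ and a clipping level $\tau>0$. Compute $\hat\mu$.
> 2. Find $\tilde\theta\in\Theta$ matching $a^\top P_i(H)a$ for $i=2,4,\dots,4r$ and $a^\top P_i(H)b$ for $i=1,3,\dots,2r-1$ (Prony's method). If there is none, return $a^\top Gb$.
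> 3. Compute $\delta=\nu^{-1}(c(\tilde\theta)-e_1)^\top(\hat\mu-\mu(\tilde\theta))$.
> 4. Return $a^\top Gb+\max\{-\tau,\min(\delta,\tau)\}$.

The algorithm needs $O(L)$ products of $G$ or $G^\top$ with a vector. The remaining work is in fixed dimension.

### 3.3 Analysis

Let $q_j(\omega)=1-2s_j^2\cos\omega+s_j^4$, and define
$$w(\omega)=\Big(1-\ell+\sum_j\frac{\alpha_j^2(1+s_j^2/d)}{q_j}\Big)\Big(1-h+\sum_j\frac{\beta_j^2(1+ds_j^2)}{q_j}\Big)-\Big(d+\frac1d+2\cos\omega\Big)\Big(\sum_j\frac{\alpha_j\beta_js_j}{q_j}\Big)^2.$$
The efficiency bound is
$$\boxed{\ \mathcal V(\theta)=1-\kappa^2\prod_{j=1}^r\min(1,s_j^4)\,\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\log w(\omega)\,d\omega\Big).\ }\tag{3}$$
It satisfies $1-\kappa\le\mathcal V(\theta)<1$. As all $s_j\to\infty$, we have $w\to\kappa$ uniformly. As $\alpha,\beta\to0$ with all $s_j\ne1$, we have $w\to1$ uniformly. These give the two limits stated in the introduction.

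**Theorem 1 (Lower bound).** Under Assumptions 1–3, for every neighborhood $\mathcal U$ of $\theta$ and every sequence of estimators,
$$\liminf\operatorname{Risk}(\hat\psi,\mathcal U)\ge\mathcal V(\theta).$$

**Theorem 2 (The bound is exact).** Under Assumptions 1–3, along any sequence of triples whose parameters tend to $\theta$, Algorithm 1 has vanishing bias and
$$\limsup\mathbb E(\hat\psi-\psi)^2\le\mathcal V_L(\theta)+e^{-\tau^2/2}.$$
The function $\mathcal V_L$ is continuous, and $\mathcal V_L(\theta)\downarrow\mathcal V(\theta)$ as $L\to\infty$. For every $M$, of any rank, the risk is at most $(1+\tau)^2$. If the arm has $n_t$ units and $(n_t-p)/k^2\to\infty$, the same conclusions hold, in units of $\sigma_t$, with $\Sigma_t$ replaced by the unbiased residual covariance.

**Theorem 3 (No gain from denoising first).** Under Assumptions 1–3, suppose $s_r<1$. For every neighborhood $\mathcal U$ of $\theta$ and every sequence of plug-in estimators,
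$$\liminf\operatorname{Risk}(\hat\psi,\mathcal U)\ge1.$$
OLS attains this value.

The supremum in Theorem 3 ranges over the objective and the policy as well as over $M$. With centered covariates, the logistic policies of NJZ produce every direction $b$, since the map from their coefficients to $m_t$ is a local diffeomorphism at zero and sends zero to zero.

**Corollary 4 (Policy value).** Let both arms satisfy Assumptions 1–3, with parameters $\theta_0,\theta_1$. Divide the minimax mean squared error for $V(\pi)$ over $\mathcal U_0\times\mathcal U_1$ by
$$\sigma_0^2\mathcal V(\theta_0)+\sigma_1^2\mathcal V(\theta_1).$$
The lower and upper limits of this ratio both tend to one as the neighborhoods $\mathcal U_t$ shrink to $\theta_t$.

## 4 Worked Example

For one factor, direct expansion gives $q_1w=x-2\kappa s^2\cos\omega$, where
$$x=1+\kappa s^4+s^2\{\ell(1-h)/d+h(1-\ell)d\}.$$
The geometric mean of $x-y\cos\omega$ is $(x+\sqrt{x^2-y^2})/2$, and that of $q_1$ is $\max(1,s^4)$. Hence
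$$\mathcal V=1-\tfrac12\big(x-\sqrt{x^2-4\kappa^2s^4}\big).$$
The table evaluates this formula at $d=1$ and $\ell=h=0.1$. It is not a simulation.

| $s^2$ | 0.5 | 0.8 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Local minimax risk relative to OLS | 0.86 | 0.69 | 0.58 | 0.33 | 0.19 |

At $s^2=0.8$, classical theory predicts an 81% reduction in error. The attainable reduction is 31%, and plug-in estimators attain none of it.

## 5 Conclusion

Equation (3) is the limit of what low rank contributes to policy evaluation under Assumptions 1–3. Factors below the spectral threshold still permit a gain, but only for estimators that use the objective and the policy.

We have not treated growing or unknown rank, non-Gaussian errors, or policies chosen from the same outcomes. Restrictions that tie the error covariance to the loadings could supply information beyond our model.

## 6 Impact Statement

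A denoised estimate can have small variance and large bias. Comparisons of social programs should therefore account for both. Our guarantees are asymptotic, and with few outcomes the constants are only a guide.

## Appendix A: Preliminaries

We use four published results without proof.

**(F1) Gaussian Poincaré inequality** (Pisier, 1986). For a polynomial $f$ of a standard Gaussian vector, $\|f-\mathbb Ef\|_{L^q}\le C_q\big\||\nabla f|\big\|_{L^q}$, with $C_q$ independent of the dimension.

**(F2) Smith form** (Kailath, 1980). If a real polynomial matrix has full row rank at every complex point, right multiplication by some real polynomial matrix with constant nonzero determinant turns it into $[0,I]$.

**(F3) Matrix Fejér–Riesz theorem** (Rosenblum and Rovnyak, 1985). A real-coefficient matrix Laurent polynomial that is positive definite on the unit circle equals $T^*T$ there. Here $T$ is a real matrix polynomial that is invertible on the closed unit disc.

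**(F4) One spike** (Benaych-Georges and Nadakuditi, 2012). Let $r=1$, and let $(\hat s,\hat u,\hat v)$ be the top singular triple of $\nu G$. If $s>1$, then in probability
$$\hat s^2\to\frac{(s^2+d)(s^2+1/d)}{s^2},\quad(\hat u^\top u)^2\to\frac{s^4-1}{s^2(s^2+1/d)},\quad(\hat v^\top v)^2\to\frac{s^4-1}{s^2(s^2+d)},$$
and the limit of $\hat s$ exceeds that of $\|\nu E\|$. If $s\le1$, both overlaps tend to zero.

## Appendix B: Proofs

Write $O_*(x)$ for a random quantity whose $L^q$ norm is $O(x)$ for every fixed $q$. In this appendix $P_i$ means $P_i(W)$. Since $\|W\|=O_*(1)$, also $\|P_i\|=O_*(1)$. By (1), for $i\geq1$,
$$WP_i=P_{i+1}+DP_{i-1},\qquad \partial_XP_i=\sum_{j+l=i-1}P_jXP_l,\tag{4}$$
where $\partial_X$ is the derivative in direction $X$.

Let $N_i$ be the compression of $P_i/\nu$ to $\mathcal K$. For finitely supported $g\in\mathcal H$, put $N(g)=\frac12\sum_i\operatorname{tr}(g_iN_i)$. The OLS error is $N(g^\circ)$, where $g^\circ=(ab^\top+ba^\top,0,0,\dots)$ has norm one. Finally, define the closed subspace
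$$\mathcal Z=\{g\in\mathcal H:\ Sg_1=0,\ \ \operatorname{range}(g_i-Sg_{i+1})\subset\operatorname{range}J\text{ for all }i\ge1\}.$$
Both Theorem 1 and Theorem 2 reduce to the distance from $g^\circ$ to $\mathcal Z$.

### B.1 Three lemmas

**Lemma 1 (Gaussian limit).** For $i\ge1$, both $\operatorname{tr}(\Pi_\pm P_i)$ and $\|N_i\|$ are $O_*(1)$. For finitely supported $g$, the variable $N(g)$ converges in law and in moments to a centered Gaussian with variance $\|g\|^2$.

*Proof.* By (4), the gradient of $\operatorname{tr}(\Pi_\pm P_i)$ with respect to $E$ has norm $O_*(\nu\sqrt{k+p})=O_*(1)$. By (F1), it remains to bound the means of these traces.

Let $\mathcal S(X)=\mathbb E[WXW]$ for deterministic $X$. Blockwise computation gives $\mathcal S(I)=D$ and
$$\|\mathcal S(X)\|\le\nu^2\big(|\operatorname{tr}\Pi_+X|+|\operatorname{tr}\Pi_-X|+\|X\|\big).$$
Gaussian integration by parts and (4) give
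$$\mathbb EP_{i+1}=\sum_{j+l=i-1,\ j\ge1}\mathbb E[\mathcal S(P_j)P_l].$$
Starting from $\mathbb EP_1=0$, induction gives $\|\mathbb EP_{i+1}\|=O(\nu^2)$. This proves the trace bound.

Induction using (4) and its transpose gives, for $i,j\ge1$,
$$P_iP_j=P_{i+j}+P_{i-1}DP_{j-1}.$$
Also $P_{i-1}D=D^{(-1)^{i-1}}P_{i-1}$. Iterating and using the trace bound,
$$\operatorname{tr}(\Pi_\pm P_iP_j)=\delta_{ij}\operatorname{tr}(\Pi_\pm D^{\,i\bmod2})+O_*(1).\tag{5}$$

By rotational invariance, we may take $E$ rectangular diagonal and replace the bases of $\mathcal K_\pm$ by $Z_\pm(Z_\pm^\top Z_\pm)^{-1/2}$. Here $Z_\pm$ are standard Gaussian matrices with $r+1$ columns, independent of each other and of $E$. The factors $(Z_+^\top Z_+/k)^{-1/2}$ and $(Z_-^\top Z_-/p)^{-1/2}$ tend to $I$ and are $O_*(1)$. We may therefore use $Z_+/\sqrt k$ and $Z_-/\sqrt p$ instead.

Given $E$, each entry of $N_i$ is now a sum over row indices of independent quadratic forms, with coefficients $O(\nu\|P_i\|)$. Its conditional mean is $O_*(\nu)$. By (5), distinct entries, up to symmetry, and distinct orders are asymptotically uncorrelated. The conditional variance of entry $(x,y)$ tends to $1$ for odd $i$. For even $i$ it tends to $(1+\delta_{xy})d^{\pm1}$ on $\mathcal K_\pm$. These are the variances encoded by $\|g\|$. Lyapunov's theorem gives the limit law, and Rosenthal's inequality gives the moment bounds. ∎

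Call a function of $G$ *invariant* if it is unchanged by orthogonal maps of $\mathbb R^k$ and $\mathbb R^p$ that fix $a$ and $b$.

**Lemma 2 (Rotation identity).** Let $\phi$ be invariant and square integrable. Let $i\ge1$, and let $x,y\in\mathcal K$ be unit vectors with $J^\top x=0$. Uniformly over bounded $S$ supported on $\mathcal K$,
$$\big|\mathbb E[\phi\;x^\top(D^{-1}N_i-SN_{i+1})y]\big|\le C\nu\,(\mathbb E\phi^2)^{1/2}.$$

*Proof.* By linearity and symmetry between the summands, take $x\in\mathcal K_+$. Let $e\in\mathbb R^k$ be a unit vector orthogonal to $\mathcal K_+$. Put $\Omega=ex^\top-xe^\top$ and $f(W)=e^\top P_iy$. Let $\varphi\propto\exp(-\operatorname{tr}W^2/4\nu^2)$ be the density of $W$.

The rotations $\exp(t\Omega)$ fix $a$ and $b$ and preserve Lebesgue measure. Hence
$$\int\phi(H)\,(f\varphi)\big(\exp(t\Omega)H\exp(-t\Omega)-S\big)\,dH$$
does not depend on $t$. We may differentiate under the integral: the second factor divided by $\varphi(H-S)$ is a polynomial times the exponential of an affine function of $H$, and so is differentiable in $L^2$.

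We have $[\Omega,S]=ex^\top S+Sxe^\top$ and $\operatorname{tr}(W[\Omega,W])=0$. Also $\partial_{[\Omega,W]}P_i=[\Omega,P_i]$. Differentiating at zero therefore shows that $\phi$ is orthogonal to
$$x^\top P_iy-(e^\top P_ie)x^\top y+\sum_{j+l=i-1}\big\{(e^\top P_je)\,x^\top SP_ly+x^\top SP_jee^\top P_ly\big\}-\nu^{-2}x^\top SWee^\top P_iy.$$
Sum over an orthonormal basis of such $e$, and let $\Pi'=\sum ee^\top$, which has rank $k-r-1$. By the trace bound of Lemma 1, the sum is
$$k\,x^\top P_iy+k\,x^\top SP_{i-1}y-\nu^{-2}x^\top SW\Pi'P_iy+O_*(1).$$
Since $WSx\in\mathbb R^k$ and $\nu^{-2}DSx=kSx$, equation (4) gives
$$\nu^{-2}x^\top SW\Pi'P_iy=\nu^{-2}x^\top SP_{i+1}y+k\,x^\top SP_{i-1}y-x^\top SN_1N_iy.$$
The terms in $P_{i-1}$ cancel. Multiplying by $\nu$ and using $k\nu^2x=D^{-1}x$, we find that $\phi$ is orthogonal to $x^\top(D^{-1}N_i-SN_{i+1})y+O_*(\nu)$. Cauchy–Schwarz finishes the proof. ∎

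**Lemma 3 (The projection).** For $\theta\in\Theta$, we have $\operatorname{dist}(g^\circ,\mathcal Z)^2=\mathcal V(\theta)\in[1-\kappa,1)$. Finitely supported sequences are dense in $\mathcal Z$.

*Proof.* Let $\Gamma=\Pi_+-\Pi_-$. Drop the parity condition from $\mathcal H$ and $\mathcal Z$. The isometric involution $g_i\mapsto(-1)^i\Gamma g_i\Gamma$ preserves the enlarged $\mathcal Z$, and its fixed space is the original $\mathcal H$. Averaging with it shows that it suffices to prove both claims in the enlarged spaces.

*Step 1: describe $\mathcal Z$.* Put $g(z)=\sum_ig_iz^{i-1}$. Complete $J$ to an orthonormal basis $[J,J_\perp]$ of $\mathcal K$, and set $\Xi(z)=J_\perp^\top(z-S)$. Because $\ell,h<1$, the ranges of $S$ and $J$ meet only at zero. Comparing coefficients shows that $g\in\mathcal Z$ if and only if $\Xi(z)g(z)=0$.

No eigenvector of $S$ in $\mathcal K$ is orthogonal to both $a$ and $b$. For the simple eigenvalues $\pm s_j$ this follows from $\alpha_j\ne0$. For the eigenvalue zero it follows from $\ell,h<1$. Thus $\Xi(z)$ has full row rank for every complex $z$.

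By (F2), $\Xi[\Psi,\Psi_2]=[0,I]$ for a polynomial matrix $[\Psi,\Psi_2]$ with constant nonzero determinant. The two columns of $\Psi(z)$ span $\ker\Xi(z)$, and $\Psi$ has a polynomial left inverse. Since $g$ is symmetric,
$$\mathcal Z=\{\Psi\gamma\Psi^\top\},$$
where $\gamma$ ranges over symmetric $2\times2$ power series with real, square-summable coefficients. Truncating $\gamma$ proves the density claim.

*Step 2: project.* By (F3), $\Psi^*\Delta\Psi=T^*T$ on the circle. Put $F=\Psi T^{-1}$, so that $F^*\Delta F=I$ there. Then $\mathcal Z=\{F\gamma F^\top\}$. Writing $\oint$ for the average over the circle, Parseval's identity gives
$$\|F\gamma F^\top\|^2=\tfrac12\oint\|\gamma\|_F^2,\qquad\langle F\gamma F^\top,g^\circ\rangle=x^\top\gamma(0)y,$$
where $x=F(0)^\top a$ and $y=F(0)^\top b$. The projection of $g^\circ$ onto $\mathcal Z$ therefore has squared norm $\|x\|^2\|y\|^2+(x^\top y)^2$.

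For $v\in\mathcal K$, the number $\|F(0)^\top v\|$ is the maximum of $v^\top f(0)$ over real vector power series with $\Xi f=0$ and $\oint f^*\Delta f\le1$. This set is preserved by $f(z)\mapsto\Gamma f(-z)$. Taking $v=a\pm b$ gives $\|x+y\|=\|x-y\|$, so $x^\top y=0$. Consequently
$$1-\operatorname{dist}(g^\circ,\mathcal Z)^2=\det(J^\top F(0))^2=\frac{\det(J^\top\Psi(0))^2}{\det T(0)^2}.\tag{6}$$

*Step 3: evaluate the determinants.* Since $\Xi\Psi=0$, we can write $(z-S)\Psi=J\Phi$ for a $2\times2$ polynomial $\Phi$. The matrix $[J,J_\perp]^\top(z-S)[\Psi,\Psi_2]$ is block triangular with diagonal blocks $\Phi$ and $I$. Hence, for some $c_0\ne0$,
$$\det\Phi(z)=c_0z^2\prod_j(z^2-s_j^2).$$
At zero, $-S\Psi(0)=J\Phi(0)$, so both sides vanish. Differentiate $(z-S)\Psi=J\Phi$ at zero and apply the projection $Q$ onto $\ker S$. This gives $\Psi(0)=QJ\Phi'(0)$. Since $J^\top QJ=\operatorname{diag}(1-\ell,1-h)$, the numerator of (6) is $\kappa^2c_0^2\prod_js_j^4$.

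On the span of $u_j$ and $v_j$,
$$(z-S)^{-1}=\frac1{z^2-s_j^2}\begin{pmatrix}z&s_j\\s_j&z\end{pmatrix}.$$
Substitution shows that, for $z^2=e^{i\omega}$ away from the poles,
$$\det\big(J^\top(\bar z-S)^{-1}\Delta(z-S)^{-1}J\big)=w(\omega).$$
Thus $|\det T|^2=|\det\Phi|^2w$ on the circle. Since $\det T$ has no zeros in the closed disc, Jensen's formula gives
$$\det T(0)^2=c_0^2\prod_j\max(1,s_j^4)\,\exp\oint\log w.$$
Equation (6) now gives (3), and it shows that $\mathcal V<1$.

Finally, every $g\in\mathcal Z$ has $g_1=Qg_1Q$. So $\langle g,g^\circ\rangle^2=((Qa)^\top g_1Qb)^2\le\kappa\|g\|^2$, and $\mathcal V\ge1-\kappa$. ∎

### B.2 Proof of Theorem 1

Pass to a subsequence along which the risk tends to a finite limit $\bar R$. Fix $a$, $b$ and $\mathcal K$. By Jensen's inequality, averaging over the orthogonal maps that fix $a$ and $b$ does not increase the maximal risk. We may therefore assume that $\hat\psi$ is invariant.

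Let $\xi\mapsto S(\xi)$ be a smooth chart of the manifold of operators $X^\sharp$, where $X:\mathcal K_-\to\mathcal K_+$ has rank $r$. Choose it so that $S=S(0)$ has parameter $\theta$. Draw $\xi=\sqrt\nu\,\xi'$, where $\xi'$ has a fixed, smooth, compactly supported density with finite Fisher information. Eventually all resulting parameters lie in $\mathcal U$.

Put $\mathcal E=\hat\psi-\psi$, and let expectations include this prior. By Lemma 1 and a diagonal argument, there is a further subsequence and a $g\in\mathcal H$ such that
$$\mathbb E[\mathcal EN_i]\to\Delta g_i\Delta\ \text{ for all }i,\qquad\|g\|^2\le\bar R.\tag{7}$$
The norm bound holds because $\limsup|\mathbb E[\mathcal EN(f)]|\le\bar R^{1/2}\|f\|$ for every finitely supported $f$.

Apply Lemma 2 conditionally on $\xi$, with $\phi=\mathcal E$, and take limits. For $J^\top x=0$,
$$x^\top(\Delta^{-1}g_i-S\Delta g_{i+1})\Delta=0.$$
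We have $S\Delta=\Delta^{-1}S$, and $\Delta$ preserves $\ker J^\top$. It follows that
$$\operatorname{range}(g_i-Sg_{i+1})\subset\operatorname{range}J.\tag{8}$$

Let $B(\xi)=\mathbb E_\xi\mathcal E$ be the bias. Differentiating the Gaussian likelihood gives
$$\nu\,\partial_lB(\xi)=\tfrac12\operatorname{tr}\big\{\partial_lS(\xi)\,(\mathbb E_\xi[\mathcal EN_1]-g_1^\circ)\big\}.$$
Integration by parts against the prior, followed by Cauchy–Schwarz, gives $\mathbb E\,\partial_lB=O(\nu^{-1/2})$. Since $\Delta g_1\Delta=g_1$, taking limits yields
$$\operatorname{tr}\{\partial_lS(0)(g_1-g_1^\circ)\}=0\quad\text{for all }l.$$
Thus $g_1-g_1^\circ$ is normal to the rank-$r$ manifold, which means that $S(g_1-g_1^\circ)=0$.

The sequence $g^\circ$ also satisfies (8), so $g-g^\circ\in\mathcal Z$. By (7) and Lemma 3, $\bar R\ge\mathcal V(\theta)$. ∎

### B.3 Proof of Theorem 2

*Expansion.* Let $\mathcal R=(I-zW+z^2D)^{-1}$. As formal series,
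$$(I-zH+z^2D)^{-1}=\sum_{l\ge0}\mathcal R(zS\mathcal R)^l.$$
The compression of $\mathcal R$ to $\mathcal K$ is $I+\nu\sum_{i\ge1}z^iN_i$. Since $S$ is supported on $\mathcal K$, Lemma 1 gives
$$J^\top P_i(H)J=J^\top S^iJ+\nu\sum_{j+m+l=i,\ m\ge1}J^\top S^jN_mS^lJ+O_*(\nu^2).$$
Therefore, locally uniformly in $\theta$,
$$\nu^{-1}c^\top(\hat\mu-\mu(\theta))=N(g^c)+O_*(\nu).\tag{9}$$
The map $c\mapsto g^c$ is injective, as one sees from the largest index with $c_i\neq0$. So $\|g^c\|^2$ is a positive definite quadratic form in $c$.

*The preliminary estimate.* By the Vandermonde determinant, the $2r$ even moments in Step 2 determine $(s_j,\alpha_j)_j$. The $r$ odd moments then determine $\beta$. The Jacobian of this system is block triangular. Up to nonzero scalings, its diagonal blocks are a confluent and an ordinary Vandermonde matrix, so it is invertible.

By (9) and the inverse function theorem, $\tilde\theta$ exists with probability tending to one and has error $O_P(\nu)$. Since $\dot\mu$ has full column rank, $c(\theta)$ and $\mathcal V_L(\theta)$ are continuous.

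*The risk.* The constraint $(c(\tilde\theta)-e_1)^\top\dot\mu(\tilde\theta)=0$ removes the first-order effect of $\tilde\theta$. With $g^*=g^{c(\theta)}$, equation (9) gives
$$\delta=N(g^*-g^\circ)+o_P(1).$$
The vector $e_1$ is feasible and $g^{e_1}=g^\circ$. Optimality therefore gives $g^*\perp g^*-g^\circ$. By Lemma 1, the error converges in law to
$$Z_1-\operatorname{sign}(Z_2)(|Z_2|-\tau)_+,$$
where $Z_1,Z_2$ are independent centered Gaussians with variances $\mathcal V_L$ and $1-\mathcal V_L$.

For every $M$, the absolute error is at most $|a^\top Eb|+\tau$. This gives the bound $(1+\tau)^2$ and convergence of moments. The limit has mean zero and second moment at most $\mathcal V_L+e^{-\tau^2/2}$.

*The limit in $L$.* Let $g\in g^\circ+\mathcal Z$ vanish beyond index $L$. The operator
$$(g_i-Sg_{i+1})-(g_{i+1}-Sg_{i+2})S$$
is symmetric, has parity $i$, and has range inside $\operatorname{range}J$. It therefore equals $Jc_iJ^\top$ for some $c_i$. The sum (2) telescopes to $g^c=g$.

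Along any smooth curve in $\Theta$,
$$c^\top\dot\mu=\tfrac12\operatorname{tr}(g_1\dot S)=\tfrac12\operatorname{tr}(g_1^\circ\dot S)=e_1^\top\dot\mu,$$
because $g_1-g_1^\circ$ is normal to the rank-$r$ manifold. So $c$ is feasible and $\mathcal V_L\le\|g\|^2$. The sequence $\mathcal V_L$ is nonincreasing, and Lemma 3 gives $\lim_L\mathcal V_L\le\mathcal V$. Theorem 1, with shrinking $\mathcal U$ and $\tau\to\infty$, gives the reverse inequality.

*Estimated covariance.* The standard Wishart bound gives
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=O_P\big(\sqrt{k/(n_t-p)}\big)=o_P(\nu).$$
Up to a common rotation, which leaves $\hat\mu$ unchanged, using $\hat\Sigma$ alters $H$ and $a$ by $o_P(\nu)$. Thus (9) holds with remainder $o_P(1)$.

The estimate of $\rho^\top Cm$ is $\rho^\top\hat Cm$ plus $\hat\sigma$ times the clipped correction. The ratio $\hat\sigma^2/\sigma^2$ is a chi-square variable divided by its degrees of freedom. It has mean one and tends to one in every $L^q$, so all conclusions carry over. ∎

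### B.4 Proof of Theorem 3

Again pass to a subsequence with finite limiting risk. Averaging over all orthogonal maps of $\mathbb R^k$ and $\mathbb R^p$, we may assume that $\hat M$ is equivariant. Put $R=\hat M-G$.

*Step 1: moment bounds.* The set $\mathcal U$ contains a product of neighborhoods of $s$, $\alpha$ and $\beta$. Fix $M$ with strengths in the first of these. In any $(r+1)$-dimensional space containing the $u_j$, the admissible vectors $a$ contain a fixed open subset of the sphere, and hence a basis. The same holds for $b$. By bilinearity,
$$\sup_{\|x\|=\|y\|=1}\mathbb E_M(x^\top Ry)^2\le C,\qquad\mathbb E_M\|R\|_F^2\le Ckp.\tag{10}$$

*Step 2: reduction.* Construct $g$ as in (7). It suffices to show that $g_1=g_1^\circ$, since then $\|g\|\ge1$. We already know that $g_1-g_1^\circ=\lim\mathbb E[(a^\top Rb)N_1]$ is supported on $\ker S$. So it suffices to show, along any sequence of matrices $M$ in the supports of the priors, that
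$$\mathbb E_M[(a^\top Rb)(u_0^\top Ev_0)]\to0.$$
Here $u_0\in\mathcal K_+$ and $v_0\in\mathcal K_-$ are unit null vectors of $M$.

Let $Q_+$ and $Q_-$ project onto the orthogonal complements of the $u_j$ and the $v_j$. Apply equivariance first to the reflections along $u_0$ and $v_0$, and then to rotations of the null spaces. The last expectation equals
$$(a^\top u_0)(b^\top v_0)\,\frac{\mathbb E_M\langle R,Q_+EQ_-\rangle}{(k-r)(p-r)}.$$
Let $Q'_\pm$ remove only the first $r-1$ singular vectors. Their ranks are $k'=k-r+1$ and $p'=p-r+1$. We have $\mathbb E\|Q'_+GQ'_--Q_+EQ_-\|_F^2=O(k)$. By (10), it is enough to prove that
$$\mathbb E_M\eta\to0,\qquad\eta=\frac{\langle R,Q'_+GQ'_-\rangle}{k'p'}.$$

*Step 3: analytic continuation in the weakest factor.* For real $z$, let $\mathbb P_z$ be the law of $G$ when the last singular component of $M$ is replaced by $zuv^\top/\nu$. Here $u,v$ are independent and uniform on the unit spheres of the ranges of $Q'_\pm$. By equivariance, $(\eta,\|R\|_F)$ has the same law under $M$ as under $\mathbb P_{s_r}$.

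Fix $K>0$ and put $\chi=\operatorname{sign}(\eta)1\{\|R\|_F\le K\sqrt{kp}\}$. Define the entire function
$$f(z)=\nu\,\mathbb E_0\mathbb E_{u,v}\Big[\chi\,u^\top Rv\,\exp\Big(\frac{z\,u^\top Gv}{\nu}-\frac{z^2}{2\nu^2}\Big)\Big].$$
Let $\zeta=\sqrt{kp}\,(u^\top u')(v^\top v')$, where $(u',v')$ is an independent copy of $(u,v)$. Cauchy–Schwarz and the Gaussian moment generating function give
$$|f(z)|^2\le K^2\,\mathbb E\big[\zeta e^{|z|^2\zeta}\big].$$
The variables $\sqrt{k'}\,u^\top u'$ and $\sqrt{p'}\,v^\top v'$ are symmetric, and their even moments are at most those of a standard Gaussian. So for each fixed $0\le t<1$, eventually
$$\mathbb Ee^{t\zeta}\le\big(1-t^2kp/(k'p')\big)^{-1/2}=O(1).\tag{11}$$
Hence the functions $f$ are eventually uniformly bounded on each compact subset of the unit disc.

For real $z$ in a fixed small interval around the limiting value of $s_r$, (10) gives $|f(z)|\le C\nu\to0$. This interval lies inside the disc. By Vitali's theorem, $f\to0$ locally uniformly on the disc. In particular,
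$$f'(0)=\mathbb E_0\big[|\eta|\,1\{\|R\|_F\le K\sqrt{kp}\}\big]\to0.$$

The likelihood ratio $d\mathbb P_{s_r}/d\mathbb P_0$ has second moment $\mathbb Ee^{s_r^2\zeta}$, which is bounded by (11). So the truncated $|\eta|$ also tends to zero in $\mathbb P_{s_r}$-probability. By (10), truncation occurs with probability at most $C/K^2$. Since $K$ is arbitrary, $\eta\to0$ in probability under $M$. By (10) and Hölder's inequality, $\eta$ is bounded in $L^{3/2}$. Thus $\mathbb E_M\eta\to0$. ∎

### B.5 Proof of Corollary 4

Apply Algorithm 1 in each arm. The two errors are independent and their normalized biases vanish, so Theorem 2 gives the upper bound.

For the lower bound, divide the error by $(\sigma_0^2+\sigma_1^2)^{1/2}$. Pass to a subsequence along which $\sigma_t/(\sigma_0^2+\sigma_1^2)^{1/2}\to\lambda_t$. Repeat the proof of Theorem 1, averaging over both rotation groups and using independent priors in the two arms. Applying each step conditionally on the other arm gives sequences $g^{(t)}\in\lambda_tg^\circ+\mathcal Z_t$. The two noise families are independent and asymptotically centered, so (7) becomes
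$$\bar R\ge\sum_t\|g^{(t)}\|^2\ge\sum_t\lambda_t^2\mathcal V(\theta_t).\qquad∎$$

### B.6 Proof of Proposition 1

The component of $\hat u$ orthogonal to $u$ has a rotationally invariant law. Hence $a^\top\hat u=\alpha\,u^\top\hat u+o_P(1)$, and likewise $b^\top\hat v=\beta\,v^\top\hat v+o_P(1)$.

If $s>1$, then $s(u^\top\hat u)(v^\top\hat v)\ge\hat s-\|\nu E\|>0$ with probability tending to one. Multiplying the limits in (F4) gives $\nu\hat\psi^{RR}\to\alpha\beta(s-s^{-3})$. If $s\le1$, then (F4) gives $\nu\hat\psi^{RR}\to0$. Subtracting $\nu\psi=\alpha\beta s$ proves the claim. ∎
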